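\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,tcolorbox}
\usepackage[square]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Drifting Games with an Unknown Horizon,\\ and the Exact Optimality of AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the drifting games of binary boosting when the number of rounds is unknown. With edge $\delta$ and $\rho=\sqrt{1-\delta^2}$, AdaBoost guarantees training error $\rho^t$ after $t$ rounds. Boost-by-majority, which must be told the horizon, does better by a factor of order $\sqrt t$. We prove that without the horizon no strategy for the drifting game improves on AdaBoost by any constant factor. If the horizon is known to lie in $[rT,T]$, the optimal constant in front of $\rho^t$ tends to $\frac2\pi\arccos\sqrt r$. Adaptive step sizes do not help: for $\delta\le3/5$, AdaBoost with a fixed step attains the optimal constant among all algorithms that build a weighted vote stagewise. The lower bounds come from an adversary that uses the player's own weights to track a hidden random walk.
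\end{abstract}

\section{Introduction}

This paper determines the optimal strategies for the drifting games of boosting when the player does not know when the game will stop. For a known horizon, the exponential potential of AdaBoost is a convenient but suboptimal substitute for the minimax potential. We show that for an unknown horizon it \emph{is} the minimax potential. Our method involves (a) randomizing the adversary so that AdaBoost's distribution becomes the conditional law of a hidden random walk; then (b) choosing the randomization so that this law stays localized, whatever the player does. Recurrence of the walk then carries all of AdaBoost's potential to the decision boundary.

The games are played by a \emph{player} and an \emph{adversary}, and are specified by
\begin{enumerate}
\item[(i)] the chips, which form the interval $[0,1]$ with Lebesgue measure $\mu$;
\item[(ii)] the set of permitted moves $\Z\subset[-1,1]$; and
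\item[(iii)] the edge $\delta\in(0,1)$, which is fixed throughout.
\end{enumerate}
We use a continuum of chips, as in \citet{F95}, because with finitely many the loss soon vanishes. Remark~\ref{rem:finite} treats a large finite number. Every chip starts at $y_0=0$. In round $t=1,2,\ldots$,
\begin{itemize}
\item the player announces a probability density $p_t$ on the chips;
\item the adversary picks a measurable $z_t:[0,1]\to\Z$ with $\int p_tz_t\,d\mu\ge\delta$;
\item the chips move to $y_t=y_{t-1}+\alpha_tz_t$, where the number $\alpha_t$ is the \emph{step}.
\end{itemize}
We study two versions.
\begin{tcolorbox}
\begin{enumerate}
\item[U.] (Unweighted.) $\Z=\{\pm1\}$ or $\Z=[-1,1]$, every step is $1$, and the loss is $L_t=\mu(y_t\le0)$.
\item[S.] (Stagewise.) $\Z=\{\pm1\}$, the player chooses $\alpha_t\in\R$ after seeing $z_t$, and the loss is $L_t=\mu(y_t<0)+\frac12\mu(y_t=0)$.
\end{enumerate}
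\end{tcolorbox}
Game U consists of games V1 and V2 of \citet{WK}. Game S describes boosting by stagewise additive modelling \citep{FHT}, with ties broken by a fair coin. Put
\[
\rho=\sqrt{1-\delta^2},\qquad a=\tfrac12\log\frac{1+\delta}{1-\delta}.
\]
By \emph{AdaBoost} we mean the strategy $p_t\propto e^{-ay_{t-1}}$, $\alpha_t=1$. This is the algorithm of \citet{FS} with its step set for the edge $\delta$. It ensures $\int e^{-ay_t}d\mu\le\rho^t$ at every round.

We recall what is known. When the horizon $T$ is given and the moves are binary, boost-by-majority is optimal, and its loss is a binomial tail of order $\rho^T/\sqrt T$ \citep{F95}. \citet{S01} extended this analysis to general drifting games. \citet{WK} used PDEs to find the limiting values of V1 and V2 with $\delta^2T$ held fixed; these differ by a factor of two. AdaBoost's weights are the limit of the boost-by-majority weights as the horizon recedes \citep[Chapter 13]{SF}, but that fact gives no lower bound for other strategies. BrownBoost \citep{F01} dispenses with knowledge of $\delta$, but needs a target error. The case of an unknown horizon is among the open problems of \citet{S01}.

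Say that a (deterministic) strategy \emph{guarantees $v$} on a set of rounds if $L_t\le v\rho^t$ at those rounds on every play. It \emph{eventually guarantees $v$} if it does so on $[T_0,\infty)$ for some $T_0$. Let $V(T_0,T)$ be the infimum of the $v$ that can be guaranteed on $[T_0,T]$ in game U. Our main results are the following.

\begin{theorem}\label{thm:U}
In game U, for either move set, if $T\to\infty$ and $T_0/T\to r\in[0,1]$, then
\[
V(T_0,T)\longrightarrow\frac2\pi\arccos\sqrt r .
\]
In particular, AdaBoost guarantees $1$ at all rounds, and no strategy eventually guarantees any $v<1$. A strategy that eventually guarantees $1$ must coincide with AdaBoost for as long as the adversary's moves are binary and have edge exactly $\delta$.
\end{theorem}

\begin{theorem}\label{thm:S}
In game S, no strategy eventually guarantees any
\[
v<e^{-a}=\sqrt{\frac{1-\delta}{1+\delta}} .
\]
AdaBoost guarantees $\max\{e^{-a},\frac12\}$ at all rounds, so it is exactly optimal for every $\delta\le3/5$.
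\end{theorem}

Thus the whole advantage of boost-by-majority is due to knowing the horizon. If the horizon is known only within a factor of two, the advantage drops from order $\sqrt T$ to a factor of two. The different constants in the two theorems reflect the treatment of ties.

Unknown horizons have been studied for the Hedge game. \citet{LS14a} showed that they strictly help the adversary, and \citet{HLPR} found the optimal anytime regret for two experts by stopping a random walk. In our games the adversary cannot stop chips individually, and the classical adversary, which moves them independently, forces only $\rho^t/\sqrt t$. Overcoming this is the main task of the paper. Our criterion is training error per round; in sample complexity AdaBoost is known to be suboptimal \citep{HLR}.

Several of our tools come from elsewhere. The change of measure is a size-biasing in the style of \citet{LPP}. The median test is the probabilistic bisection of \citet{H63}, whose geometric convergence for a stationary target is analyzed by \citet{WFH}. Convex surrogates were used in drifting games by \citet{LS14b}, and rescaling the vote to minimize the exponential loss appears in \citet{MRS}.

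Section~\ref{sec:ideas} sets up the method. Sections~\ref{sec:U} and~\ref{sec:S} give the further ideas and the potentials for the two games. Appendix~\ref{app:common} proves two lemmas used for both, and Appendices~\ref{app:U} and~\ref{app:S} prove the theorems.

\section{The Main Ideas}\label{sec:ideas}

For the lower bounds we fix the player's strategy and look for one play on which its loss is large. All the moves we use are binary.

\subsection{Moves and Weights}

The adversary keeps a finite partition of the chips into \emph{cells}, on each of which the past moves are constant, and may refine it at will. We describe a move by a function $\beta$ that is constant on cells and has values in
\[
I=\Bigl[-\frac1{1-\delta},\frac1{1+\delta}\Bigr]\supset\Bigl[-\frac12,\frac12\Bigr].
\]
Put $b=\delta+\rho^2\beta\in[-1,1]$. In each cell, the fraction $(1+b)/2$ on which $p$ is largest gets $z=1$, and the rest gets $z=-1$. This is legal if $\int p\beta\,d\mu\ge0$. We call $\beta$ \emph{balanced} if $\int p\beta\,d\mu=0$. The classical adversary plays $\beta=0$.

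The \emph{weight} of a set $A$ of chips at time $t$ is its share of AdaBoost's potential,
\[
m(A)=\rho^{-t}\int_Ae^{-ay_t}\,d\mu .
\]
Write $\zeta=\alpha-1$. Since $\rho e^{az}=1+\delta z$ for $z=\pm1$, the part of a cell that gets the move $z$ has new weight equal to the cell's old weight times
\begin{equation}\label{eq:split}
\tfrac12\bigl(1+(z-\delta)\beta\bigr)e^{-a\zeta z}.
\end{equation}
The weight of the whole cell is therefore multiplied by
\begin{equation}\label{eq:W}
W(\beta,\alpha)=\cosh(a\zeta)-\rho\beta\sinh(a\alpha)
=\rho^{-1}\bigl(\cosh(a\alpha)-b\sinh(a\alpha)\bigr).
\end{equation}

The adversary works on an \emph{active set} $B$ and sets $\beta=0$ elsewhere. We write $m_t$ for the weight of $B$, and $\pi_t$ for the weight on $B$ normalized to a probability measure. A move multiplies $m_t$ by $W(\pi_t\cdot\beta,\alpha)$, where $\pi\cdot\beta=\int\beta\,d\pi$. In game U we have $L_t/\rho^t\ge m_t\pi_t(y=0)$. So the adversary wants to gather $\pi_t$ at the origin without losing weight.

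\subsection{Fair Randomization and the Marked Chip}

Number the rounds from the current position, and let $\F_t$ record the play. A randomized adversary, with law $P$, is \emph{fair} if in each round it draws a balanced move from a finite list in such a way that
\begin{equation}\label{eq:fair}
\E_P[\beta_t\sinh(a\alpha_t)\mid\F_{t-1}]=0\quad\text{on every cell.}
\end{equation}
Here $\alpha_t$ is the player's reply to $\beta_t$. By \eqref{eq:W}, the expected weight of every cell is then multiplied by the same number
\[
\Gamma_t=\E_P[\cosh(a\zeta_t)\mid\F_{t-1}]\ge1 .
\]
Hence the following formula consistently defines a law $Q$ for the play together with a \emph{marked chip} of $B$:
\[
Q(\text{play up to }t,\ \text{marked chip in cell }A)=P(\text{play up to }t)\,\frac{m(A)}{m_0\Gamma_1\cdots\Gamma_t}.
\]
Let $Y_t$ be the position of the marked chip. The definition and \eqref{eq:split} give three facts.
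\begin{enumerate}
\item[(Q1)] Given $\F_t$, the cell of the marked chip has law $\pi_t$.
\item[(Q2)] $\Gamma_1\cdots\Gamma_t/m_t$ is a $Q$-martingale. So $Q(\min_t m_t<s\,m_0)\le s$ for $s>0$.
\item[(Q3)] If every step is $1$, then $Y$ is a simple symmetric random walk under $Q$.
\end{enumerate}

\subsection{Bisection and Concentration}

By (Q1), each random move acts as a noisy observation of the marked chip. The adversary uses it to ask on which side of the median the chip lies. Let $g=-1$ below a median of $y$ under $\pi$, let $g=1$ above it, and at the median choose $g\in[-1,1]$ so that $\pi\cdot g=0$. Let $\bar g$ be the $p$-average of $g$ on $B$ (or $0$ if $p$ vanishes there). The \emph{bisection} draws one of the two balanced moves
\[
\beta=\pm\tfrac14(g-\bar g),
\]
with probabilities proportional to $1/\sinh(a\alpha_\pm)$, where $\alpha_\pm$ are the player's replies. It is fair whenever both replies are positive. The player's density enters only through the constant $\bar g$, so it cannot erase the difference between the two sides. Lemma~\ref{lem:loc} deduces that, at most visits of $Y$ to the origin, a fixed fraction of $\pi_t$ is nearby.

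This already gives the right order of magnitude. For the exact constant, Lemma~\ref{lem:conc} provides a bounded sequence of moves that transfers almost all the weight to one point. The player can disrupt it only by departing noticeably from AdaBoost.

\subsection{Notation}

The letters $C$ and $c$ denote positive constants that depend only on $\delta$, unless we say otherwise. We write $x_+=\max\{x,0\}$ and $h(r)=\frac2\pi\arccos\sqrt r$. By L\'evy's arcsine law, $h(r)$ is the probability that Brownian motion from $0$ has a zero in $[r,1]$. A \emph{proportional part} of a union of cells contains the same fraction of each of them.

\section{Game U}\label{sec:U}

\subsection{Additional Ideas in Game U}

With probability about $h(r)$, the marked chip visits the origin during $[T_0,T]$, and it then does so of order $\sqrt T$ times. The adversary attempts the concentration at these opportunities. Each disruption makes $m_t$ jump. But $1/m_t$ is a nonnegative martingale, so the expected number of such jumps within a fixed range is bounded. The player therefore cannot disrupt every attempt (Theorem~\ref{thm:Ulower}).

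\subsection{Potentials}\label{sec:potU}

Let $Z_1,Z_2,\ldots$ be independent signs of mean $\delta$, and let $\phi(y)=(1-ay)_+$. The upper bound potential is
\[
f(y,t)=\max_\tau\E\bigl[\rho^{-\tau}\phi(y+Z_{t+1}+\cdots+Z_\tau)\bigr],
\]
where $\tau$ ranges over stopping times with $\max\{t,T_0\}\le\tau\le T$. The player uses
\begin{equation}\label{eq:player}
p_{t+1}\propto f(y_t-1,t+1)-f(y_t+1,t+1),
\end{equation}
or any density if this vanishes almost everywhere. The function $\rho^te^{ay}f$ solves a discrete obstacle problem for the backward heat equation, which takes the place of the final-value problems of \citet{WK}. The resulting bound is Theorem~\ref{thm:Uupper}.

\section{Game S}\label{sec:S}

\subsection{Additional Ideas in Game S}

The player now has a new defence. If the weight has gathered at a positive position, the player can shorten all later steps, which in effect moves the origin farther away. The adversary answers by leaving a small set of chips, the \emph{anchor}, to diffuse on both sides of the origin. Rescaling in either direction then increases the anchor's weight.

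\subsection{Potentials}

The loss is unchanged if all positions and steps are multiplied by a positive constant. We therefore use the scale-invariant potential
\[
\Pi=\inf_{\lambda\ge0}M(\lambda),\qquad M(\lambda)=\rho^{-t}\int e^{-\lambda y_t}\,d\mu .
\]
Initially $\Pi=1$. The move $\beta=0$ multiplies each cell's contribution to $M(\lambda)$ by
\begin{equation}\label{eq:idle}
\cosh(\lambda\alpha-a)\ge1 .
\end{equation}
We first show that a strategy with a finite guarantee keeps $\Pi$ bounded on all plays (Theorem~\ref{thm:bounded}). Near the supremum of $\Pi$ the player has no room to depart from AdaBoost, and the adversary can carry out its maneuvers almost without loss (Theorem~\ref{thm:sharp}).

\subsection{Application to Boosting}

Let the chips be labelled examples $(x,l)$, and let $z_t=l\,h_t(x)$ for the weak hypothesis $h_t$. Then $L_t$ in game S is the error of the vote $\sum_{u\le t}\alpha_uh_u$. Theorem~\ref{thm:S} covers every algorithm that reweights the examples in any way and never revises a coefficient. This includes AdaBoost with adaptive steps, and gradient boosting with any decreasing margin loss and any line search or shrinkage rule.

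Given a target $\eps$, boost-by-majority needs $(\log\frac1\eps-\frac12\log\log\frac1\eps)/\log\frac1\rho+O(1)$ rounds. A stagewise algorithm that is not given the target cannot secure the $\log\log$ saving. Along some sequence $\eps\to0$, its worst-case error still exceeds $\eps$ after $\log\frac1\eps/\log\frac1\rho-O(1)$ rounds.

\section{Conclusions}

AdaBoost is the exact solution of the boosting drifting game with an unknown horizon, and an arcsine law interpolates between it and the case of a known horizon. For $\delta\le3/5$ it stays exactly optimal when the player may choose the steps. Our limits are taken with $\delta$ fixed. We make no claim for algorithms that revise earlier coefficients or combine the hypotheses nonlinearly.

\appendix

\section{Lemmas Used for Both Games}\label{app:common}

\begin{lemma}[Localization]\label{lem:loc}
Let $\tau\le n$ be a stopping time of the play. Suppose that in each round up to $\tau$ the adversary is fair, uses the bisection with probability at least $1/2$, and can only meet steps in $[\frac12,\frac32]$. Suppose also that $\Delta:=\E_Q\sum_{t\le\tau}\zeta_t^2\le1$.
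\begin{enumerate}
\item[(a)] We have $\E_Q|Y_\tau-Y_0|\le C\sqrt n$ and $\E_Q\sum_{t<\tau}\sqrt{\pi_t(|y|\le2)}\le C\sqrt n$.
\item[(b)] There are $\kappa\in(0,\frac14]$ and $\theta_0>0$, depending only on $\delta$, with the following property. If $\Delta\le\kappa$, $n\ge400$, $|y_0|\le\sqrt n/20$ on $B$, and $Q(\tau<n)\le1/100$, then on some play there is $t<\tau$ with $\pi_t(-2<y<0)\ge\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the marked chip.} The factor $W$ is bounded above and below, so one-round probabilities under $P$ and $Q$ are comparable. In each round \eqref{eq:fair} gives $|\E_P\beta|\le C\E_P|\zeta|$. By \eqref{eq:split}, the conditional mean of the marked chip's move is then at most $C\E_P|\zeta|$ in absolute value. So on an enlarged probability space there is a simple random walk $S$ from $0$, with increments uniform given the whole past, such that
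\[
\mathcal E:=\E_Q\sum_{t\le\tau}\bigl|(Y_t-Y_{t-1})-(S_t-S_{t-1})\bigr|\le C\,\E_Q\sum_{t\le\tau}|\zeta_t|\le C\sqrt{n\Delta}.
\]
This proves the first claim of (a). Since $\frac12(|y+1|+|y-1|)=|y|+(1-|y|)_+$, for every $x$ we have
\begin{equation}\label{eq:tanaka}
\Bigl|\E_Q\sum_{t<\tau}(1-|Y_t-x|)_+-\E_Q\bigl(|Y_\tau-x|-|Y_0-x|\bigr)\Bigr|\le\mathcal E .
\end{equation}
In particular the expected sum is at most $C\sqrt n$. Let $w(x)=e^{-|x|/K}$, with $K\ge1$ chosen below. The functions $(1-|y-x|)_+$, for integer $x$, add up to $1$. Hence
\begin{equation}\label{eq:wsum}
\E_Q\sum_{t<\tau}w(Y_t)\le CK\sqrt n .
\end{equation}

\emph{Step 2: contraction.} Let $F_t$ be the distribution function of $y_t$ under $\pi_t$. Put
\[
\psi(u)=\sqrt{u(1-u)},\qquad J(F)=\int w(x)\psi(F(x))\,dx\le K .
\]
Fix $t<\tau$, and let $\tilde F$ be the distribution function of the old positions $y_t$ under the new measure $\pi_{t+1}$. Fix $x$ with $0<F_t(x)<1$. Let $W_-$ and $W_+$ be the factors multiplying the weights of $\{y_t\le x\}$ and $\{y_t>x\}$. Both have $P$-mean $\Gamma=\Gamma_{t+1}$. The $\pi_t$-averages of $g$ on these two sets differ by at least $1$, because $g$ is identically $-1$ or $1$ on one of them and $\pi_t\cdot g=0$. So $|W_+-W_-|\ge\frac14\rho\sinh(a/2)$ whenever the bisection is used. Therefore
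\[
\frac{\E_Q[\psi(\tilde F(x))\mid\F_t]}{\psi(F_t(x))}
=\frac{\E_P\sqrt{W_-W_+}}{\Gamma}
=1-\frac{\E_P(\sqrt{W_+}-\sqrt{W_-})^2}{2\Gamma}\le1-c_1,
\]
where $c_1=c_1(\delta)\in(0,1)$. Thus $\E_Q[J(\tilde F)\mid\F_t]\le(1-c_1)J(F_t)$.

Next, $\tilde F(x-2)\le F_{t+1}(x)\le\tilde F(x+2)$. Let $x_*$ be a median of $\tilde F$. We bound $\psi(F_{t+1}(x))$ by $\psi(\tilde F(x+2))$ for $x<x_*-2$, by $\psi(\tilde F(x-2))$ for $x\ge x_*+2$, and by $1/2$ in between. This gives
\[
J(F_{t+1})\le e^{2/K}\bigl(J(\tilde F)+2w(x_*)\bigr).
\]
Either $\tilde F$ gives mass at least $1/4$ to $[x_*,x_*+K]$, or $\frac12\le\tilde F\le\frac34$ on that interval. In both cases
\[
w(x_*)\le4e\Bigl(\int w\,d\tilde F+J(\tilde F)/K\Bigr).
\]
Take $K=48/c_1$. Since $8e<22$, these estimates and (Q1) yield
\[
\E_Q[J(F_{t+1});\,t<\tau]\le e^{-c_1/2}\,\E_Q[J(F_t);\,t<\tau]+C\,\E_Q[w(Y_t);\,t<\tau].
\]
Summing and using \eqref{eq:wsum}, we get $\E_Q\sum_{t<\tau}J(F_t)\le C\sqrt n$.

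\emph{Step 3: conclusion.} Let $q=\pi_t(|y|\le2)$. If $\pi_t(|y|\le3)\ge1/2$, then $\sqrt q\le C\int w\,dF_t$. Otherwise one of $\{y>3\}$ and $\{y<-3\}$ has mass at least $1/4$. Then $\psi(F_t)\ge\sqrt q/2$ on $(2,3)$ or on $(-3,-2)$, so $\sqrt q\le CJ(F_t)$. This proves (a).

For (b), we have $\E|S_n|\ge\sqrt{n/3}$ and $\E|S_n-S_\tau|\le\sqrt{nQ(\tau<n)}\le\sqrt n/10$. Also $|Y_0+1|\le\sqrt n/10$. Put $q_t=\pi_t(-2<y<0)$. For small $\kappa$, \eqref{eq:tanaka} with $x=-1$ gives
\[
\E_Q\sum_{t<\tau}q_t\ge\E|S_\tau|-\sqrt n/5-2\mathcal E\ge\sqrt n/4 .
\]
If $q_t<\theta_0$ always held before $\tau$, part (a) would bound the left side by $C\sqrt{\theta_0n}$. This is impossible for small $\theta_0$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\theta,\eta\in(0,1)$ and let $d$ be an integer. There are $n$, $\eps>0$ and $q\in(0,\theta]$ with the following property. Choose a \emph{core} in $B$ of $\pi$-measure $q$. There is a rule giving $n$ successive balanced moves, each depending on a chip of $B$ only through its membership in the core and its moves since the start. If $|\pi\cdot\beta|\le\eps$ and $|\zeta|\le\eps$ in all $n$ rounds, then the core chips whose $n$ moves sum to $d$ end with weight at least $(1-\eta)m_0$.
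\end{lemma}

\begin{proof}
Normalize $m_0=1$. Take $n\equiv d\pmod 2$ large, and $q=\rho^ne^{ad}$.

We first describe an ideal run, in which $\alpha=1$ and $p$ is ignored. In each round, list first the non-core chips, as one class, and then the core chips in classes of increasing displacement. Move up the first $(1+\delta)/2$ of the weight, splitting one class proportionally, and move the rest down. Weight that moves by $z$ is divided by $1+\delta z$. So the total stays $1$, and the move $g_j$ of round $j$ has $\pi\cdot g_j=0$.

By induction, the displacement of the core takes at most two values, which differ by $2$. While the core has weight below $(1-\delta)/2$, all of it moves down, and its weight is divided by $1-\delta$. This phase lasts at most $\lceil n/2\rceil$ rounds, because $q(1-\delta)^{-n/2}=e^{ad}(1+\delta)^{n/2}>1$. Afterwards all non-core chips move up. Their final weight $\omega$ thus satisfies $0<\omega\le(1+\delta)^{-\lfloor n/2\rfloor}$.

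Let $u(s)$ be the final weight of the core at displacement $s$. The $\mu$-measure of the core has not changed, so
\[
\sum_se^{a(s-d)}u(s)=e^{-ad}\rho^{-n}q=1,\qquad\sum_su(s)=1-\omega .
\]
For large $n$ this forces the two values to be $d$ and $d+2$, with $u(d+2)=\omega/(e^{2a}-1)$. Hence $u(d)\ge1-\eta/2$.

In the actual game, set $g_j=0$ on classes absent from the ideal run, and play $\beta=(1-s)g_j+s\iota$ on $B$. Here $\iota$ is the endpoint of $I$ whose sign is opposite to that of $\int_Bpg_j\,d\mu$, and $s\in[0,1)$ makes $\beta$ balanced. (If $g_j$ is already balanced, take $s=0$.) Let $e_j$ be the $\ell_1$ distance between the actual and ideal normalized weights of the classes after $j$ rounds. In round $j$ we have $|\pi\cdot g_j|\le Ce_{j-1}$ and $|\iota|\ge1/2$. So $|\pi\cdot\beta|\le\eps$ implies $s\le C(\eps+e_{j-1})$. By \eqref{eq:split}, $e_j\le C(\eps+e_{j-1})$, and the total weight changes by a factor $1+O(\eps)$. Since $e_0=0$, a sufficiently small $\eps$ works.
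\end{proof}

\section{Theorems and Proofs for Game U}\label{app:U}

\begin{theorem}\label{thm:Uupper}
For $\Z=[-1,1]$, if $T\to\infty$ and $T_0/T\to r$, the strategy \eqref{eq:player} guarantees $h(r)+o(1)$ on $[T_0,T]$.
\end{theorem}

\begin{proof}
The function $f(\cdot,t)$ is a maximum of convex nonincreasing functions, so it is convex and nonincreasing. Write $f_\pm=f(y\pm1,t+1)$. By definition, $\frac{1+\delta}2f_++\frac{1-\delta}2f_-\le f(y,t)$. For $|z|\le1$, convexity gives
\[
f(y+z,t+1)\le\frac{1+z}2f_++\frac{1-z}2f_-\le f(y,t)-\frac{z-\delta}2(f_--f_+).
\]
Hence $\int f(y_t,t)\,d\mu$ is nonincreasing. Since $\phi\ge1$ on $(-\infty,0]$, we get $L_t/\rho^t\le f(0,0)$ on $[T_0,T]$.

The biased walk has density $\rho^te^{aS_t}$ with respect to the symmetric walk $S$. Thus
\[
f(0,0)=\max_\tau\E\bigl[e^{aS_\tau}(1-aS_\tau)_+\bigr].
\]
The function $e^x(1-x)_+$ is at most $1$ and tends to $0$ as $|x|\to\infty$. Therefore
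\[
f(0,0)\le\Pr\Bigl(\min_{T_0\le t\le T}|S_t|\le T^{1/4}\Bigr)+o(1)\le h(r)+o(1)
\]
by Donsker's theorem.
\end{proof}

\begin{theorem}\label{thm:Ulower}
Let $\Z=\{\pm1\}$, and start from a fixed position, reached by binary moves, of total weight $m_0$. Let $0<v<m_0h(r)$, $T\to\infty$ and $T_0/T\to r$. For large $T$, no strategy guarantees $v$ on $[T_0,T]$.
\end{theorem}

\begin{proof}
Suppose a strategy does, and let all chips be active. Fix $v'\in(v,m_0h(r))$, and put $\gamma=(h(r)-v'/m_0)/4$.

For fixed $s\in(0,1-r)$, a simple random walk has a zero in $[T_0,(1-s)T]$ with probability tending to $h(r/(1-s))$. The number of its returns in the next $u$ steps, divided by $\sqrt u$, converges in law to the absolute value of a standard normal \citep[Chapter III]{Fe}. So there is $c_0>0$ such that, for large $T$, the walk has at least $2c_0\sqrt T$ zeros in $[T_0,T-\sqrt T]$ with probability at least $h(r)-\gamma$.

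Choose $\theta$ with $C\sqrt\theta\le c_0\gamma$, where $C$ is the constant of Lemma~\ref{lem:loc}(a). Choose $\eta$ with $(1-\eta)v'>v$. Take $n,\eps,q$ from Lemma~\ref{lem:conc} with $d=0$. In the rest of this proof, constants may depend on all these parameters, but not on $T$.

\emph{The adversary.} Call $t\in[T_0,T-n]$ \emph{eligible} if $\pi_t(y=0)\ge\theta$ and $m_t\ge v'$. At an eligible time with no attempt in progress, the adversary selects a core at the origin and starts an \emph{attempt} of $n$ rounds. Let $\beta$ be the move that Lemma~\ref{lem:conc} prescribes in a round of the attempt, and let $\sigma=(1-\delta)/3$. The adversary plays
\[
\text{the bisection},\qquad \beta,\qquad -\frac{\sigma}{1-\sigma}\beta
\]
with probabilities $\frac12$, $\frac\sigma2$ and $\frac{1-\sigma}2$. The last move has values in $[-\frac12,\frac12]$. Once a move other than the prescribed one has been drawn, and between attempts, it plays the bisection. This adversary is fair.

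\emph{There are many attempts.} By (Q1) and Lemma~\ref{lem:loc}(a), the expected number of $t<T$ with $Y_t=0$ and $\pi_t(y=0)<\theta$ is at most
\[
\sqrt\theta\;\E_Q\sum_{t<T}\sqrt{\pi_t(y=0)}\le c_0\gamma\sqrt T .
\]
This number exceeds $c_0\sqrt T$ with probability at most $\gamma$. By (Q2), $m_t$ falls below $v'$ with probability at most $v'/m_0$. Using (Q3), we find at least $c_0\sqrt T$ eligible times with probability at least $2\gamma$. The expected number of attempts is thus at least $2\gamma c_0\sqrt T/n$.

\emph{There are few attempts.} At the start of an attempt $v'\le m_t\le v/\theta$, by the guarantee. During the attempt $m_t$ therefore stays in a fixed compact subset of $(0,\infty)$. With conditional $Q$-probability at least $c$, all $n$ prescribed moves are drawn. In that case some round has $|\pi\cdot\beta|>\eps$, since otherwise the origin would end with weight at least $(1-\eta)v'>v$. That round multiplies $m_t$ by $1-\delta\,\pi\cdot\beta$, so it changes $X_t=e^{-1/m_t}$ by at least $c$.

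By (Q2), $X$ is a submartingale with values in $[0,1]$. Hence $\E_Q\sum_t(X_{t+1}-X_t)^2\le1$. The expected number of attempts is thus bounded independently of $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Theorems~\ref{thm:Uupper} and~\ref{thm:Ulower} give the limit for both move sets. Taking $r=0$ excludes every $v<1$.

For uniqueness, consider the first round at which $p$ differs from AdaBoost's density $\pi$, all earlier moves being binary with edge exactly $\delta$. The total weight is still $1$. Let $A=\{p>\pi\}$, and play $\beta=\frac12(\mathbf 1_A-\int_Ap\,d\mu)$. This move is balanced and has $\pi\cdot\beta<0$, so the weight becomes larger than $1$. By Theorem~\ref{thm:Ulower} with $r=0$, the strategy does not eventually guarantee $1$.
\end{proof}

\begin{remark}\label{rem:finite}
The limit in Theorem~\ref{thm:U} also holds for $N$ chips, provided $N\rho^T/(T4^T)\to\infty$. The upper bound is valid for every $N$. The lower bound sees the player only through the $p$-mass of each cell, and creates at most $4^T$ cells, each by at most $2T$ splits. With $N$ chips, round the size of each split, rounding up the number of chips that move up. The moves stay legal, and each cell differs from its ideal size by at most $2T$ chips.
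\end{remark}

\section{Theorems and Proofs for Game S}\label{app:S}

Under AdaBoost the positions are integers, so $L_t\le\max\{e^{-a},\frac12\}\int e^{-ay_t}d\mu$. This proves the upper bound in Theorem~\ref{thm:S}. For the lower bound, fix a strategy that eventually guarantees some $v<\infty$. Let $\Pi^*\ge1$ be the supremum of $\Pi$ over all positions reachable against it.

\begin{lemma}\label{lem:anti}
Let $t$ and $k$ be even, with $|k|\le\sqrt t/600$. Let $\mathbf r\in\R^t$ have zero sum and Euclidean norm $|\mathbf r|$. If $\mathbf z$ is uniform among the sign vectors with sum $k$, then $\Pr(\mathbf r\cdot\mathbf z\ge|\mathbf r|/4)\ge1/150$.
\end{lemma}

\begin{proof}
We may assume $|\mathbf r|=1$. For $k=0$, generate $\mathbf z$ by taking a uniform perfect matching and giving the two ends of each pair opposite random signs. Given the matching, $\mathbf r\cdot\mathbf z$ is a Rademacher sum of variance $G=\sum_{\text{pairs}}(r_u-r_{u'})^2$. We have $G\le2$ and $\E G=t/(t-1)$, so $\Pr(G\ge\frac12)\ge\frac13$. By symmetry and the Paley--Zygmund inequality, the sum is at least $\sqrt{G/2}$ with conditional probability at least $1/24$. Hence $\Pr(\mathbf r\cdot\mathbf z\ge\frac12)\ge1/72$.

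For general $k$, flip $|k|/2$ random coordinates of the appropriate sign. The expected absolute change in $\mathbf r\cdot\mathbf z$ is at most $|k|/\sqrt t\le1/600$. The change exceeds $1/4$ with probability at most $1/150$, and $1/72-1/150>1/150$.
\end{proof}

\begin{theorem}\label{thm:bounded}
$\Pi^*\le Cv$.
\end{theorem}

\begin{proof}
Take a reachable position with $\Pi>0$ at time $t_0$, and number the rounds from there. Some cell has $y_0\le0$, since otherwise $\Pi=0$. Let $T$ be even and large, depending on the position. For $1\le j\le J=\lceil\log^4T\rceil$, put
\[
n_j=2\lfloor T/(8j^2)\rfloor,\qquad t_1=T,\qquad t_{j+1}=t_j+n_j\le2T .
\]
Choose disjoint proportional parts $G_j$ of the chips, of measure $1/(2j^2)$. The group $G_j$ gets $\beta=0$ until time $t_j$. We build a play block by block.

At time $t=t_j$, let $\bar\alpha$ be the mean of $\alpha_1,\ldots,\alpha_t$, and put $r_u=\bar\alpha-\alpha_u$. The chips of $G_j$ from an original cell $A$ with moves $\mathbf z$ have measure and position
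\begin{equation}\label{eq:group}
\frac{\mu(A)}{2j^2}\,2^{-t}\rho^te^{aU}\quad\text{and}\quad y_0+\bar\alpha U-R,
\qquad\text{where } U=\sum_uz_u,\ R=\mathbf r\cdot\mathbf z .
\end{equation}
We claim that
\begin{equation}\label{eq:crude}
\bar\alpha>0,\qquad D_j:=|\mathbf r|^2/\bar\alpha^2\le\log^3T,\qquad y_0\ge-\bar\alpha\log^2T\ \text{ on every cell.}
\end{equation}
Let $k=2\lfloor\frac18\log^{3/2}T\rfloor$. If \eqref{eq:crude} fails, there is an original cell $A$ all of whose chips with $U=k$ and $R\ge|\mathbf r|/4$ lie in $y\le0$. By Lemma~\ref{lem:anti}, the loss is then at least $c\mu(A)J^{-2}T^{-1/2}e^{ak}\rho^t$. For large $T$ this violates the guarantee.

Rescale so that $\bar\alpha=1$, and write $n=n_j$. Let $B$ consist of the chips of $G_j$ with
\[
|y_0|\le\log^2T,\qquad|U|\le\sqrt n/600,\qquad\sqrt{D_j}/4\le R\le\sqrt n/40 .
\]
Then $|y|\le\sqrt n/20$ on $B$. At time $t_0$, the cells with $|y_0|\le\log^2T$ had total weight at least $\Pi/2$. For uniform $\mathbf z$, Lemma~\ref{lem:anti} and Chebyshev's inequality show that the conditions on $U$ and $R$ hold with probability at least $c\sqrt{n/t}-1600D_j/n\ge c'/j$. So \eqref{eq:group} gives
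\begin{equation}\label{eq:mB}
m(B)\ge c\,\Pi\,j^{-3}e^{a\sqrt{D_j}/4}.
\end{equation}
Consider the continuations of $n$ rounds with $\beta=0$ outside $B$. Let $\kappa$ and $\theta_0$ be as in Lemma~\ref{lem:loc}.

\emph{Case 1: some continuation has $\Sigma:=\sum\zeta_u^2>\kappa$.} Follow it. The new mean step is $1+x$, where $(t+n)x^2\le n\Sigma/(t+n)\le\Sigma/2$. Hence, for large $T$,
\[
D_{j+1}=\frac{D_j+\Sigma-(t+n)x^2}{(1+x)^2}\ge\frac{D_j+\Sigma/2}{(1+\sqrt{\Sigma/t})^2}\ge D_j+\frac\kappa{10}.
\]
For the last inequality, the preceding fraction is at least $t/8$ if $\Sigma>t$, and at least $D_j+\Sigma/8-2D_j\sqrt{\Sigma/t}$ otherwise.

\emph{Case 2: every continuation has $\sum\zeta_u^2\le\kappa$.} Play the bisection on $B$ for $n$ rounds, stopping if its weight falls below $1/100$ of its starting value $m(B)$. By (Q2) and Lemma~\ref{lem:loc}(b), some play puts weight at least $\theta_0m(B)/100$ in $(-2,0)$. Thus $v\ge e^{-2a}\theta_0m(B)/100$.

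By \eqref{eq:crude}, Case 1 cannot occur in all the blocks $j<J$. At the first block in Case 2 we have $D_j\ge(j-1)\kappa/10$. So \eqref{eq:mB} gives $m(B)\ge c\Pi$, with $c$ independent of $j$, and $v\ge c\Pi$ follows.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\beta$ be a balanced move on $B$, and let $\eps$ be small. Suppose that no move of the form $s\beta$, $s\in\R$, followed by the player's reply, multiplies $m(B)$ by more than $1+\eps$. Then $|\pi\cdot\beta|\le C\eps$, and the reply to $\beta$ has $|\zeta|\le C\sqrt\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, a move with $\bar b=\pi\cdot b\in(-1,1)$ multiplies the weight by
\[
\rho^{-1}\sqrt{1-\bar b^2}\,\cosh(a\alpha-\operatorname{artanh}\bar b).
\]
Take $|s|=\delta(1-\delta)/2$, with the sign for which $s\beta$ has $\bar b\le\delta$. Then $\bar b\ge0$, and the factor is at least $(1+\delta|s||\pi\cdot\beta|)^{1/2}$. So $|\pi\cdot\beta|\le C\eps$. The move $\beta$ itself now has $\bar b=\delta+O(\eps)$, which gives $\cosh(a\zeta+O(\eps))\le1+O(\eps)$.
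\end{proof}

The next result completes the proof of Theorem~\ref{thm:S}.

\begin{theorem}\label{thm:sharp}
$v\ge e^{-a}\Pi^*$.
\end{theorem}

\begin{proof}
We construct a sequence of plays indexed by $k$. Limits are taken as $k\to\infty$.

\emph{Step 1: Gaussian positions.} Start from a position with $\Pi>\Pi^*-1/k$, and play $\beta=0$ forever. By \eqref{eq:idle}, the sets $\{\lambda\ge0:M(\lambda)\le2\Pi^*\}$ decrease with time. They are closed and nonempty. Some step is nonzero, since otherwise $\Pi\to\infty$, so the sets are eventually compact. A point $\lambda$ in their intersection satisfies $\sum_u(\lambda\alpha_u-a)^2<\infty$. In particular $\lambda>0$. Rescale so that $\lambda=a$.

The total weight is at least $\Pi^*-1/k$ at all times. Under the normalized weight, the new moves are independent with means $-\tanh(a\zeta_u)$, and $\sum\zeta_u^2<\infty$. By the central limit theorem, $y_t/\sqrt t$ tends in law to a standard normal as $t\to\infty$. Stop at a time $t_k\ge k$ so large that these laws converge as $k\to\infty$.

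For a sequence of sets of chips, at time $t_k$ or later, the \emph{profile} is the limit law of $y/\sqrt{t_k}$ under their normalized weight. Fix $\eta\in(0,1)$ and put $m^*=(1-\eta)\Pi^*$. Choose two disjoint proportional parts of the chips: an anchor with weight tending to $\eta\Pi^*$, and an active set $B$ with weight tending to $m^*$. The anchor gets $\beta=0$ from now on.

\emph{Step 2: the effect of the anchor.} We claim the following, for arbitrary later positions and along any subsequence.
\begin{enumerate}
\item[(A1)] For large $k$, all later steps are bounded by a constant depending only on $\delta$ and $\eta$.
\item[(A2)] Sets that avoid the anchor and have a symmetric profile have weight at most $m^*+o(1)$.
\end{enumerate}
At the later position choose $\lambda=a+x_k/\sqrt{t_k}$ with $M(\lambda)\le\Pi^*+1/k$. At time $t_k$, each of the sets $\{\pm y\ge\sqrt{t_k}\}$ held at least a tenth of the anchor's weight. By \eqref{eq:idle}, the anchor contributes at least
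\[
\tfrac1{20}\eta\Pi^*e^{|x_k|}\prod_u\cosh(\lambda\alpha_u-a)
\]
to $M(\lambda)$, where the product is over the intervening rounds. Hence $x_k$ is bounded, $\lambda\to a$, and (A1) follows.

Pass to a subsequence on which $x_k$ converges. A symmetric law has Laplace transform at least $1$. So, by Fatou's lemma, the anchor contributes at least $\eta\Pi^*-o(1)$ to $M(\lambda)$, and a set as in (A2) contributes at least $1-o(1)$ times its weight. This proves (A2).

\emph{Step 3: the concentration cannot be disrupted.} Suppose that $m(B)\to m^*$, and apply the rule of Lemma~\ref{lem:conc}, with fixed parameters. Suppose the core and its complement in $B$ both have symmetric profiles. By (A1), after boundedly many moves of the kind used in that lemma, every subsequential profile of $B$ is a mixture of these two. So (A2) applies after each prescribed move, and after any multiple of it.

By induction on the round, Lemma~\ref{lem:rigid} gives $\pi\cdot\beta\to0$ and $\zeta\to0$, and $m(B)$ still tends to $m^*$. The conclusion of Lemma~\ref{lem:conc} therefore holds for large $k$.

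Apply this with $d=0$, error parameter $s$, and a core that is a proportional part of $B\cap\{|y|\le s\sqrt{t_k}\}$. We obtain a set of weight at least $(1-s)m^*-o(1)$ on which $|y|\le2s\sqrt{t_k}$. Let $s\to0$ slowly, and call this set $B$. Then
\[
m(B)\to m^*,\qquad\sup_B|y|=o(\sqrt{t_k}).
\]

\emph{Step 4: reaching the origin without loss.} Choose $n\to\infty$ with $n=o(t_k)$ and $|y|\le\sqrt n/20$ on $B$. Put $\ell=(nt_k)^{1/4}$, and fix a small $\eps>0$. Number the rounds from here, play the bisection on $B$, and let
\[
H_t=m^*\,\Gamma_1\cdots\Gamma_t/m_t .
\]
Let $\tau$ be the first time at which $H_t>1+\eps$, or $\pi_t(|y|>\ell)>(n/t_k)^{1/8}$, or $t=n$.

Consider a time $t<\tau$ and any legal move on $B$. By (A1) and (A2), the chips now in $|y|\le\ell$ have weight at most $m^*+o(1)$, both before and after the move. The other chips of $B$ have weight $o(1)$, before and after. These bounds are uniform, because (A2) allows arbitrary later positions. Also $m_t\ge m^*/(1+\eps)$. By Lemma~\ref{lem:rigid}, both replies to the bisection lie in $[\frac12,\frac32]$, so the strategy is well defined and fair up to $\tau$.

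The same bounds give $H_\tau\ge(1-o(1))\Gamma_1\cdots\Gamma_\tau$, while $\E_QH_\tau=H_0=1+o(1)$ by (Q2). Since $\Gamma_t\ge1+c\,\E_Q[\zeta_t^2\mid\F_{t-1}]$, it follows that
\[
Q(H_\tau>1+\eps)\to0,\qquad\E_Q\sum_{t\le\tau}\zeta_t^2\to0 .
\]
By (Q1) and Lemma~\ref{lem:loc}(a), $\E_Q\pi_\tau(|y|>\ell)\le C\sqrt n/\ell=C(n/t_k)^{1/4}$. Together these give $Q(\tau<n)\to0$.

Lemma~\ref{lem:loc}(b) now yields a position before $\tau$ with $\pi(-2<y<0)\ge\theta_0$. Remove from $B$ the chips with $|y|>\ell$, and let $\eps\to0$ slowly. We have reached positions at which $m(B)\to m^*$, the profile of $B$ is the point mass at $0$, and $\pi(-2<y<0)\ge\theta_0$.

\emph{Step 5: the final concentration.} Fix a positive integer $K$. Along a subsequence, one fixed interval $[j/K,(j+1)/K]\subset[-2,0]$ has $\pi$-measure at least $\theta_0/(2K)$. Choose an integer $d$ that translates it into $[-1-1/K,-1/K]$. Apply Step 3 with a core in this interval, displacement $d$ and error parameter $\eta$.

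The steps tend to $1$. So for large $k$, weight at least $(1-\eta)m^*-o(1)$ ends in $[-1-2/K,0)$. The guarantee then implies
\[
v\ge e^{-a(1+2/K)}(1-\eta)^2\,\Pi^* .
\]
Let $K\to\infty$ and $\eta\to0$.
\end{proof}

\end{document}
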